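\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Li}{\operatorname{Li}_2}

\begin{document}

\title{The Smallest Mean Slide Statistic And The Kissing Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ralph's first slide statistic $\rho_1$ is computed from the nearest neighbour distances of a finite set, and its reciprocal has been proposed as a dimension. Ralph proved that $\rho_1\geq 0$. We ask how far this can be improved when the points may be arbitrarily dependent. Let $c_m$ be the infimum of $\limsup_k E\rho_1(U_k)$, where $U_k$ consists of the first $k$ terms of a tight random sequence of distinct points in Euclidean $\R^m$. We prove that $c_1=1+2\Li(-1/2)=0.1031\dots$ and that, as $m\to\infty$, $c_m$ is the reciprocal of the kissing number $\tau_m$ up to a factor $\exp(O(\sqrt{m\ln m}))$. For the maximum norm we find the exact constant in every dimension. We also construct bounded nonrandom sequences along which $\rho_1$ converges to a limit of at most $\tau_m^{-1/2+o(1)}$. The high dimensional Euclidean examples can be realized as the $m$-tuples of consecutive terms of a bounded, nonstationary sequence of returns.
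\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

We find out how small the first slide statistic $\rho_1$ of a growing sample can be. Ralph \cite{R1,R2} introduced this statistic, proved that $\rho_1\geq0$, and estimated its limit for various point processes by averaging it over many large samples. His simulations suggest the limit $1/m$ for independent uniform points in $[0,1]^m$, and he conjectured a lower bound of $1$ for independent samples of a continuous real variable. He also observed smaller values without independence, about $0.77$ for the primes and $0.53$ for the partial sums of $\cos(i)$. His main application is to $m$-tuples of consecutive financial returns, where independence cannot be assumed. We know of no bound better than $0$ in the literature for that setting.

Write $U_k$ for the first $k$ points of a process in $\R^m$. We assume only that the points are distinct and that their distributions form a tight family. On the line we prove
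\[
\limsup_{k\to\infty}E\rho_1(U_k)\ \geq\ 1+2\Li(-1/2)=0.1031\dots,
\]
where $\Li(z)=\sum_{n\geq1}z^n/n^2$, and we give a bounded process whose means converge to this number. We obtain the exact constant for the maximum norm on every $\R^m$ in the same way. Our main result concerns the best constant $c_m$ for the Euclidean norm. Let $\tau_m$ be the kissing number, the largest number of unit vectors in $\R^m$ with mutual distances at least $1$. For large $m$ we prove
\begin{equation}\label{E:main}
\frac{1}{4m(\tau_m+1)}\ \leq\ c_m\ \leq\ \frac{e^{C\sqrt{m\ln m}}}{\tau_m},
\end{equation}
where $C$ is an absolute constant. The number $\tau_m$ grows exponentially, at a rate that is not known, and \eqref{E:main} says that $1/c_m$ has the same rate. The classical estimates for $\tau_m$ in \cite{KL,W} give $2^{-0.402m}\leq c_m\leq 2^{-0.207m}$ for large $m$.

The mode of convergence matters. For limits in probability we show that Ralph's bound $0$ is attained by a bounded process. For bounded nonrandom sequences our lower bounds apply, and we construct such a sequence along which $\rho_1$ converges to at most $\tau_m^{-1/2+o(1)}$. We do not determine the best exponent for these sequences. We do prove that a smaller one would require packings of equal balls in which the average ball nearly touches more than $\sqrt{\tau_m}$ others.

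Since $\rho_1$ vanishes exactly when all nearest neighbour distances are equal, our lower bounds say that a sequence cannot stay evenly spaced as it grows. The model for such statements is the theorem of de Bruijn and Erd\H{o}s \cite{BE} that for any sequence on a circle the ratio of the largest gap to the smallest has upper limit at least $2$. See \cite{K} for sums of consecutive gaps, and \cite{PZ} for the ratio of covering radius to packing radius in $\R^m$. Those results concern extreme spacings, while $\rho_1$ depends on the whole distribution of spacings. It is standard that kissing numbers limit how many points can share a nearest neighbour \cite{ZG}, and they also bound the number of different nearest neighbour distances in Kronecker sequences \cite{HM,Z}.

In Section~\ref{S:mean} we write $\rho_1$ as an integral over radii $r$ of a function of the proportion of points with no neighbour within $r$. This proportion must fall from $1$ towards $0$ as the sample grows, and in Section~\ref{S:inequality} we obtain the lower bound by limiting its speed. Section~\ref{S:cube} treats the line and the maximum norm. To approach the bound in Euclidean space, a few new points must repeatedly give very many old points exactly the same new nearest neighbour distance. Section~\ref{S:cluster} extracts a configuration that allows this from an arbitrary optimal kissing configuration, and Section~\ref{S:euclid} assembles copies of it into a sequence. Section~\ref{S:nonrandom} treats nonrandom sequences and Section~\ref{S:returns} treats returns.

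\section{The Mean Slide Number}\label{S:mean}

Fix a norm $|\cdot|$ on $\R^m$. Let $U$ be a set of $k\geq2$ points and let $d_U(u)$ be the distance from $u\in U$ to its nearest neighbour in $U$. If these distances are $d_1\geq\dots\geq d_k$, then by \cite[Theorem 7]{R2}
\begin{equation}\label{E:ralph}
\rho_1(U)=\frac1k\sum_{i=2}^{k-1}i\ln(i)\ln\frac{d_{i+1}}{d_i}+\frac{\ln k}{k}\sum_{i=1}^{k-1}\ln\frac{d_i}{d_k},
\end{equation}
and the reader may take this as the definition. We call $u$ \emph{$r$-isolated} if $d_U(u)>r$. Let $N_U(r)$ be the number of such points, let $p_U(r)=N_U(r)/k$, and let $\phi(p)=-p\ln p$ with $\phi(0)=0$. The next proposition identifies $\rho_1$ with the cumulative residual entropy \cite{RCVW} of the numbers $\ln(d_i/d_k)$.

\begin{proposition}\label{P:integral}
$\displaystyle \rho_1(U)=\int_0^\infty\phi(p_U(r))\,\frac{dr}{r}$.
\end{proposition}
\begin{proof}
Since $\sum_{i<k}\ln(d_i/d_k)=\sum_{i<k}i\ln(d_i/d_{i+1})$, the right side of \eqref{E:ralph} equals $\sum_{i<k}\phi(i/k)\ln(d_i/d_{i+1})$. Now $p_U=i/k$ on $[d_{i+1},d_i)$, and $\phi(p_U)=0$ outside $[d_k,d_1)$.
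\end{proof}

\begin{definition}
A point process $P$ is a random sequence $u_1,u_2,\dots$ of distinct points, and $U_k=\{u_1,\dots,u_k\}$. It is tight if $\sup_k\Pr(|u_k|>R)\to0$ as $R\to\infty$, and bounded if it takes its values in a fixed bounded set. Its mean slide number is
\[
\overline\rho_1(P)=\limsup_{k\to\infty}E\rho_1(U_k)\in[0,\infty].
\]
We write $c_m$ for the infimum of $\overline\rho_1(P)$ over tight processes in Euclidean $\R^m$.
\end{definition}

We abbreviate $N_{U_k}$ and $p_{U_k}$ to $N_k$ and $p_k$. Let $\tau$ be the largest number of points in the closed unit ball whose mutual distances exceed $1$. For the maximum norm $\tau=2^m$, since each closed orthant contains at most one such point and the vertices of the cube qualify. For the Euclidean norm two such points make an angle greater than $\pi/3$ at the origin, so $\tau\leq\tau_m$. Comparing volumes gives $\tau_m\leq3^m$.

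\begin{lemma}\label{L:one}
When one point is added to $U$, at most $\tau$ points cease to be $r$-isolated. In particular $N_U(r)$ changes by at most $\tau$.
\end{lemma}
\begin{proof}
These points lie within $r$ of the new point and are more than $r$ apart.
\end{proof}

The next two lemmas will be used to evaluate our examples. The first lets us ignore a small number of points.

\begin{lemma}\label{L:few}
Suppose $U\subset U'$ and all distances in $U'$ lie in $[a,b]$, where $a>0$. Then
\[
|\rho_1(U')-\rho_1(U)|\leq\ln(b/a)\sqrt{(\tau+1)\,\#(U'\setminus U)/\#U}.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{L:one} gives $|p_{U'}-p_U|\leq(\tau+1)\#(U'\setminus U)/\#U$. Since $\int_0^1(\phi')^2=1$, we have $|\phi(p)-\phi(q)|\leq\sqrt{|p-q|}$. Both integrands in Proposition~\ref{P:integral} vanish outside $[a,b]$.
\end{proof}

\begin{lemma}\label{L:upper}
Let $a>0$, $\lambda\geq1$ and $y_u=\ln(d_U(u)/a)$. Then
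\[
\rho_1(U)\leq e^{-\lambda}+\frac1{\#U}\sum_{u\in U}\big(\lambda|y_u|+y_u^2\big).
\]
\end{lemma}
\begin{proof}
Put $r=ae^y$ in Proposition~\ref{P:integral}, so that $p=p_U(r)$ is the proportion of points with $y_u>y$. For $y<0$ use $\phi(p)\leq1-p$, whose integral is the average of the negative parts $y_u^-$. For $y>0$ use $\phi(p)\leq p\ln(1/q)+q$ with $q=e^{-\lambda-y}$. The integral of this bound is $e^{-\lambda}$ plus the average of $\lambda y_u^++(y_u^+)^2/2$.
\end{proof}

\section{The Mean Slide Inequality}\label{S:inequality}

We first fix a radius and sum over sample sizes, and then integrate over radii. Put
\[
\Phi(p)=\int_0^p\frac{\phi(q)}{\tau+q}\,dq,\qquad \kappa(\tau)=\Phi(1)=1+\tau\Li(-1/\tau).
\]
The last equality follows by expanding $1/(\tau+q)$ in powers of $q$. Note that $\Phi(p)\leq p$, and that $\kappa(\tau)\geq1/(4\tau+4)$ because $\int_0^1\phi=1/4$.

\begin{lemma}\label{L:speed}
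For any sequence of distinct points, any $r>0$ and any $2\leq n<K$,
\[
\sum_{k=n}^{K-1}\frac{\phi(p_k(r))}{k}\geq\Phi(p_n(r))-p_K(r)-\frac{\tau+1}{n-1}.
\]
\end{lemma}
\begin{proof}
It is enough to prove, and then sum, the inequalities
\begin{equation}\label{E:step}
\Phi(p_k)-\Phi(p_{k+1})\leq\frac{\phi(p_k)}k+\frac{\tau+1}{k^2}.
\end{equation}
We may assume $p_{k+1}<p_k$. Lemma~\ref{L:one} gives $(k+1)p_{k+1}\geq kp_k-\tau$, that is, $p_k-p_{k+1}\leq(\tau+p_{k+1})/k$. Since $\phi'\geq-1$ on $(0,1]$, every $q\in[p_{k+1},p_k]$ therefore satisfies
\[
\frac{\phi(q)}{\tau+q}\leq\frac{\phi(p_k)+(\tau+1)/k}{\tau+p_{k+1}}.
\]
Integrating over this interval gives \eqref{E:step}.
\end{proof}

\begin{theorem}\label{T:lower}
(The Mean Slide Inequality) For any norm on $\R^m$, every tight point process satisfies $\overline\rho_1(P)\geq\kappa(\tau)/m$. In particular $c_m\geq1/(4m(\tau_m+1))$.
\end{theorem}
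\begin{proof}
A ball of radius $R$ contains at most $(1+2R/r)^m$ points that are $r$-isolated. Hence
\[
Ep_K(r)\leq\sup_k\Pr(|u_k|>R)+(1+2R/r)^m/K.
\]
Fix $0<s<1/m$. By tightness, $Ep_K(K^{-s})\to0$ as $K\to\infty$. Also fix $n\geq2$ and $r_0>0$, and let $\omega$ be the probability that all distances in $U_n$ exceed $r_0$. For $K^{-s}\leq r\leq r_0$ we have $E\Phi(p_n(r))\geq\omega\kappa(\tau)$ and $p_K(r)\leq p_K(K^{-s})$. Take expectations in Lemma~\ref{L:speed} and integrate over these radii. For large $K$, Proposition~\ref{P:integral} gives
\[
\sum_{k=n}^{K-1}\frac{E\rho_1(U_k)}k\geq(s\ln K+\ln r_0)\Big(\omega\kappa(\tau)-Ep_K(K^{-s})-\frac{\tau+1}{n-1}\Big).
\]
The left side is at most $\ln K\cdot\sup_{k\geq n}E\rho_1(U_k)$. Let $K\to\infty$, and then let $r_0\to0$ so that $\omega\to1$. We obtain
\[
\sup_{k\geq n}E\rho_1(U_k)\geq s\Big(\kappa(\tau)-\frac{\tau+1}{n-1}\Big).
\]
Now let $n\to\infty$ and $s\to1/m$.
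\end{proof}

\section{The Line and the Maximum Norm}\label{S:cube}

To attain equality, we want each new point to end the isolation of $\tau$ old ones for as long as $0<p_k(r)<1$. For the maximum norm a dyadic grid does this if it is listed in the right order. A random factor with a uniformly distributed logarithm, a device familiar from online search \cite{KRT}, then makes the means converge.

\begin{theorem}\label{T:cube}
For the maximum norm on $\R^m$, $m\geq1$, there is a bounded point process with $\lim_kE\rho_1(U_k)=\kappa(2^m)/m$. Thus Theorem~\ref{T:lower} is sharp for this norm.
\end{theorem}
\begin{proof}
Here $\tau=2^m$. Let $V$ be uniform on $[0,1]$, and for $j\geq1$ let
\[
G_j=2^{-j}\Z^m\cap\big([0,\tau^V)\times[0,1)^{m-1}\big),\qquad n_j=\#G_j=\tau^{j+V}(1+O(2^{-j})).
\]
A \emph{block} is a subset of $G_j$ of the form $x+\{0,2^{-j}\}^m$ with $x\in2^{1-j}\Z^m$. The blocks are disjoint, they miss at most a proportion $2^{-j}$ of $G_j$, and their centres belong to $G_{j+1}$. List $G_1$ first. Once $G_j$ has been listed, list the centres of its blocks and then the rest of $G_{j+1}$.

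Let $n_j\leq k\leq n_{j+1}$. Rounding coordinates down shows that each point of $G_{j+1}\setminus G_j$ is at distance $2^{-j-1}$ from $G_j$. So every nearest neighbour distance in $U_k$ is $2^{-j}$ or $2^{-j-1}$, and $\rho_1(U_k)=\phi(p)\ln2$, where $p$ is the proportion with the larger value. Adding a centre halves the distances of exactly the $\tau$ points of its block. Hence $kp=n_j-\tau(k-n_j)$ while the centres are being listed, and $p\leq2^{-j}$ from the last centre on. In both cases
\[
p=\big((\tau+1)n_j/k-\tau\big)^++O(2^{-j}).
\]
Let $F(x)=\phi\big(((\tau+1)e^{-x}-\tau)^+\big)\ln2$ on $[0,\ln\tau]$. It vanishes at both endpoints, so it extends to a continuous function of period $\ln\tau$. We have shown that $\rho_1(U_k)=F(\ln k-V\ln\tau)+o(1)$ uniformly in $V$. Therefore
\[
\lim_kE\rho_1(U_k)=\frac1{\ln\tau}\int_0^{\ln\tau}F(x)\,dx=\frac1m\int_0^1\frac{\phi(p)}{\tau+p}\,dp.\qedhere
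\]
\end{proof}

\begin{corollary}
$c_1=\kappa(2)=1+2\Li(-1/2)=0.1031\dots$.
\end{corollary}

Ralph defines $\rho_1(P)$ as the limit in probability of $\rho_1(U_k)$. The following example shows that his inequality cannot be improved for that limit, even in $[0,1)$.

\begin{example}\label{X:zero}\rm
Let $V_j$ be uniform on $\{0,\dots,2j\}$, and put $n_j=2^{j^2+V_j}$ and $r_j=1/(n_1\cdots n_j)$, so that $n_{j+1}\geq2n_j$. Begin with $0,r_1,\dots,(n_1-1)r_1$. Given the first $n_j$ points, which lie in $r_j\Z\cap[0,1)$, append $u+r_{j+1}$ for each such point $u$. Then append $2r_{j+1},3r_{j+1},\dots$ until there are $n_{j+1}$ points. These last points are less than $r_j$, so there are no repetitions. For $2n_j\leq k\leq n_{j+1}$ all nearest neighbour distances equal $r_{j+1}$ and $\rho_1(U_k)=0$. On the other hand, $n_j<k<2n_j$ forces $\lfloor\log_2k\rfloor=j^2+V_j$. For given $k$ this determines $j$ and has probability $1/(2j+1)$. Thus $\rho_1(U_k)\to0$ in probability.
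\end{example}

\section{The Euclidean Cluster}\label{S:cluster}

From now on the norm is Euclidean. In the constructions $m$ is larger than a suitable absolute constant, $\gamma=m-1$, and $C$ denotes absolute constants that may change from line to line. A set is \emph{$a$-separated} if its points are at least $a$ apart. We use the following theorem of Rogers \cite{Ro}: for $m\geq9$ and $R>r>0$, a ball of radius $R$ in $\R^m$ can be covered by at most $Cm^{5/2}(R/r)^m$ closed balls of radius $r$.

The centres of such a covering come within $r$ of every point of a kissing configuration. That is not enough, because an exponentially small $\rho_1$ requires distances that agree to exponential precision. We obtain exact agreement by discarding some of the points and giving up one coordinate.

\begin{lemma}\label{L:cluster}
There are a number $A$ with $1\leq A\leq e^{C\sqrt{m\ln m}}$ and nonempty finite sets $S$ and $H(t)$, $0\leq t\leq2$, in the ball of radius $3$ about the origin, with the following properties.
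\begin{enumerate}
\item $S$ is $1$-separated and $\tau_m/A\leq\#S\leq\tau_m$.
\item $H(t)$ is $m^{-2}$-separated and $\#H(t)\leq Ae^{\gamma t}$.
\item Each point of $S$ is at distance exactly $e^{-t}$ from the set $H(t)$, and each point of $H(t)$ is at distance exactly $e^{-t}$ from the set $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every point of $\R^m$ is within $\eta=m^{-3/2}$ of the lattice $\Lambda=m^{-2}\Z^m$. Take $\tau_m$ unit vectors that are $1$-separated, multiply them by $1+2\eta$, and move each to a nearest point of $\Lambda$. This gives a $1$-separated set $S_0$ of $\tau_m$ points in the ball of radius $1+3\eta\leq2$. The last coordinate takes at most $5m^2$ values on $S_0$. So some hyperplane $\Pi$ orthogonal to the last basis vector $e_m$ contains a set $S_1\subset S_0$ with $\#S_1\geq\tau_m/(5m^2)$.

Let $J=\lceil\sqrt{m/\ln m}\,\rceil$ and $t_i=2i/J$ for $0\leq i\leq J$. Use Rogers' theorem to cover the ball of radius $1+3\eta$ by balls of radius $e^{-t_i}-\eta$. Move their centres to nearest points of $\Lambda$ and project them orthogonally onto $\Pi$. We obtain a set $Y_i\subset\Lambda\cap\Pi$ that comes within $e^{-t_i}$ of every point of $S_1$. Since $m\eta\leq1$ and $t_i\leq2$,
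\[
\#Y_i\leq Cm^{5/2}\Big(\frac{1+3\eta}{e^{-t_i}-\eta}\Big)^m\leq Cm^{5/2}e^{mt_i}.
\]

The squared distance from a point of $S_1$ to $Y_i$ lies in $m^{-4}\Z\cap[0,1]$. By the pigeonhole principle there are numbers $\delta_i\leq e^{-t_i}$ and a set $S\subset S_1$, with
\[
\#S\geq\frac{\tau_m}{5m^2(m^4+1)^{J+1}},
\]
such that every point of $S$ is at distance $\delta_i$ from $Y_i$ for every $i$. Remove from $Y_i$ the points whose distance from $S$ exceeds $\delta_i$. This preserves the property just stated, and every remaining point of $Y_i$ is at distance exactly $\delta_i$ from $S$.

Given $t\in[0,2]$, take the least $i$ with $t_i\geq t$ and put
\[
H(t)=Y_i+\sqrt{e^{-2t}-\delta_i^2}\;e_m.
\]
Both $S$ and $Y_i$ lie in $\Pi$, so (3) follows from Pythagoras' theorem, and (3) places $H(t)$ in the ball of radius $3$. The set $H(t)$ is a translate of a subset of $\Lambda$ and has at most $Cm^{5/2}e^{2m/J}e^{\gamma t}$ points. Both $m/J$ and $J\ln m$ are at most $C\sqrt{m\ln m}$, so (1) and (2) hold for a suitable $A$.
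\end{proof}

\begin{definition}
Let $L$ be an integer with $2m\leq L\leq3^m$ and let $\theta=2/L$. The cluster is the set
\[
X=S\cup H(0)\cup H(\theta)\cup\dots\cup H(L\theta).
\]
The points of $S$ are its leaves and the other points are its hubs.
\end{definition}

The distance to $S$ is a $1$-Lipschitz function, so by (3) any two of the sets in this union are at least $e^{-2}\theta$ apart. Consequently
\begin{equation}\label{E:X}
\text{all distances in $X$ lie in }[e^{-2m},6],\qquad \#X\leq(L+2)Ae^{2\gamma}.
\end{equation}
For the second statement we used $\#S\leq3^m\leq e^{2\gamma}$.

\section{The Euclidean Process}\label{S:euclid}

The process will consist of smaller and smaller copies of $X$. Hubs will be added to the older copies so that, at time $t$, nearly all leaves have nearest neighbour distance $e^{-t}$.

We first choose the positions of the copies, in a form that will be useful in Section~\ref{S:returns}. A \emph{word} is a finite sequence of real numbers, and a \emph{window} of a sequence is a vector formed by $m$ consecutive terms.

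\begin{lemma}\label{L:words}
There are words $w_1,w_2,\dots$, with all terms in a bounded subset of $[4,\infty)$, such that $w_q$ has $2q-1$ windows and each of them is at distance at least $20q^{-2/\gamma}$ from every other window of any of the words.
\end{lemma}
\begin{proof}
For $j\geq0$ take an alphabet of $M_j=\lceil4^{(j+1)/m}\rceil$ letters and put $\Delta_j=20\cdot4^{-j/\gamma}$. Place the letters on the line from left to right, one alphabet after another, starting at $4$ and leaving a gap $\Delta_j$ after each letter of the $j$th alphabet. Each such letter is at least $\Delta_j$ from all other letters. The total length $\sum M_j\Delta_j$ is finite because $\gamma<m$.

There is a de Bruijn word over the $j$th alphabet, in which each of the $M_j^m\geq4^{j+1}$ possible windows occurs exactly once \cite{AB}. The words $w_q$ with $2^j\leq q<2^{j+1}$ require fewer than $4^{j+1}$ windows in all, so we can take them to be subwords with no window in common. For these $q$ we have $\Delta_j\geq20q^{-2/\gamma}$.
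\end{proof}

Put $\beta_q=(2/\gamma)\ln q$. We choose \emph{birth times} $b_q\in[\beta_q,\beta_q+\theta)$ in one of two ways. In the \emph{nonrandom schedule}, $b_q=\beta_q$. In the \emph{random schedule}, $V$ is uniform on $[0,1]$ and $b_q$ is the least element of $\theta(\Z+V)$ that is at least $\beta_q$. In both cases $b_q$ is nondecreasing.

Let $Q(z_1,\dots,z_m)=(z_2,\dots,z_m,z_1)$, and let $w_{q,i}$ be the $i$th window of $w_q$. The $q$th \emph{batch} consists of the copies
\[
w_{q,i}+e^{-b_q}Q^{i-1}X,\qquad 1\leq i\leq2q-1.
\]
Each lies within $3q^{-2/\gamma}$ of $w_{q,i}$. By Lemma~\ref{L:words}, the distance between any two copies exceeds the diameter of both.

A \emph{pass} lists the images of one point of $X$ in all the copies of one batch, in order of $i$. At time $b_q$, batch $q$ receives the passes for the points of $H(0)$ and then those for the points of $S$. At time $b_q+\ell\theta$, for $1\leq\ell\leq L$, it receives the passes for the points of $H(\ell\theta)$. Passes are made in order of time. Batches that receive passes at the same time are served one after another, in increasing order of $q$. This defines a bounded sequence $u_1,u_2,\dots$ of distinct points.

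In analysing this sequence, $O$ and $o$ refer to large times or sample sizes. They may depend on $m$ and $L$ but are uniform in $V$. At time $t\geq b_q$ a copy in batch $q$ has \emph{age} $t-b_q$. The first $q$ batches contain $q^2=e^{\gamma\beta_q}$ copies, so
\begin{equation}\label{E:age}
\text{at most $e^{\gamma(t-x)}$ copies have age at least $x$.}
\end{equation}
Every batch with $\beta_q\leq t-\theta$ receives its leaves before time $t$, and $\gamma\theta\leq1$. So if $u_k$ is listed at a large time $t$, then
\begin{equation}\label{E:size}
\tfrac13\,\#S\,e^{\gamma t}\leq k\leq\#X\,e^{\gamma t}.
\end{equation}

Call an initial segment $W$ of the sequence \emph{complete} if it ends with the last point of a pass, and that pass is not the very first pass of its batch. The \emph{time} of $W$ is the time of that pass. A copy that meets a complete set meets it in at least two points, so nearest neighbours in $W$ lie in the same copy.

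\begin{lemma}\label{L:complete}
For large $k$, the set $U_k$ consists of a complete set $W_k$ and $O(\sqrt k)$ further points, and all its distances lie in $[k^{-2},k^2]$. Hence $\rho_1(U_k)=\rho_1(W_k)+o(1)$.
\end{lemma}
\begin{proof}
Let $u_k$ be listed at time $t$. The first pass of a batch is immediately followed by its second, so we reach a complete set by removing the points of at most two passes. Each has at most $2e^{\gamma t/2}=O(\sqrt k)$ points. The distances are bounded above, and by \eqref{E:X} and \eqref{E:size} they are at least $e^{-2m-t}\geq e^{-2m}(3k)^{-1/\gamma}$. Now apply Lemma~\ref{L:few}.
\end{proof}

\begin{lemma}\label{L:estimate}
If $W$ is complete and its time $t$ is large, then
\[
\rho_1(W)\leq\frac{Cm^2A^2L}{\tau_m}+3m\theta.
\]
In the random schedule, the last term can be omitted if $W$ includes all the passes made at time $t$ for batches born before $t$.
\end{lemma}
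\begin{proof}
Apply Lemma~\ref{L:upper} with $a=e^{-t}$ and $\lambda=2m$, noting that $e^{-2m}\leq1/\tau_m$. By \eqref{E:X}, a point in a copy of age $\alpha$ has $|y_u|\leq2m+\alpha$, so its term in the sum is at most $2(2m+\alpha)^2$. We divide the points into three classes.

First consider a leaf in a copy of age $\alpha\leq2$. This copy is scaled by $e^{\alpha-t}$ and has received hubs only from the sets $H(\ell\theta)$ with $\ell\theta\leq\alpha$. Parts (1) and (3) of Lemma~\ref{L:cluster} give $y_u\geq0$. The copy has received all of $H(0)$ and all of each $H(\ell\theta)$ with $\ell\theta<\alpha$, so part (3) also gives $y_u\leq\theta$. These leaves therefore contribute at most $2m\theta+\theta^2\leq3m\theta$ to the average. Under the extra hypothesis, $\alpha$ is a multiple of $\theta$ and the copy has received all of $H(\alpha)$. Then $y_u=0$ and these leaves contribute nothing.

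Next consider the hubs in copies of age at most $2$. By \eqref{E:age}, the number of listed images of points of $H(\ell\theta)$ is at most
\begin{equation}\label{E:hubs}
Ae^{\gamma\ell\theta}\cdot e^{\gamma(t-\ell\theta)}=Ae^{\gamma t}.
\end{equation}
Their terms, summed over all $\ell$, total at most $Cm^2LAe^{\gamma t}$.

Finally, group the remaining copies by the interval $(i,i+1]$ that contains their age. By \eqref{E:X} and \eqref{E:age}, the terms of all their points total at most
\[
\sum_{i\geq2}(L+2)Ae^{2\gamma}\cdot e^{\gamma(t-i)}\cdot2(2m+i+1)^2\leq Cm^2LAe^{\gamma t}.
\]
The result follows since $\#W\geq\tau_me^{\gamma t}/(3A)$ by \eqref{E:size}.
\end{proof}

\begin{theorem}\label{T:mean}
For every sufficiently large $m$ there is a bounded point process in Euclidean $\R^m$ with $\overline\rho_1(P)\leq e^{C\sqrt{m\ln m}}/\tau_m$. Consequently \eqref{E:main} holds.
\end{theorem}
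\begin{proof}
Use the random schedule with $L=2m$, so that $\theta=1/m$. We bound the probability that $W_k$ fails the extra hypothesis of Lemma~\ref{L:estimate}.

For $x\in\theta(\Z+V)$, the conditions $b_q\leq x$ and $\beta_q\leq x$ are equivalent, so exactly $\lfloor e^{\gamma x/2}\rfloor^2$ copies are born by time $x$. The number of points listed strictly before a time $t\in\theta(\Z+V)$ is therefore $(M+o(1))e^{\gamma t}$, where
\[
M=e^{-\gamma\theta}\Big(\#S+\sum_{\ell=0}^Le^{-\gamma\ell\theta}\,\#H(\ell\theta)\Big)\geq\frac{\tau_m}{3A}
\]
does not depend on $V$. At time $t$ the passes for batches born before $t$ come first, and by \eqref{E:hubs} they contain at most $LAe^{\gamma t}$ points. If $W_k$ has time $t$ and fails the hypothesis, then since $\#W_k=k+O(\sqrt k)$ we get
\[
M-o(1)\leq ke^{-\gamma t}\leq M+LA+o(1).
\]
This confines $\gamma t$ to a nonrandom interval of length at most $LA/M+o(1)$. But $\gamma t\in\gamma\theta(\Z+V)$ and $\gamma\theta\geq1/2$. So the probability of failure is at most $2LA/M+o(1)\leq12mA^2/\tau_m+o(1)$. Since $3m\theta=3$, Lemmas~\ref{L:complete} and~\ref{L:estimate} give $\overline\rho_1(P)\leq Cm^3A^2/\tau_m$. The lower bound in \eqref{E:main} is Theorem~\ref{T:lower}.
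\end{proof}

\section{Nonrandom Sequences}\label{S:nonrandom}

If $\rho_1(U_k)$ converges along a nonrandom sequence, the limit is both $\overline\rho_1(P)$ and Ralph's $\rho_1(P)$. For a bounded sequence on the line it is at least $0.1031\dots$ by Theorem~\ref{T:lower}. The extremal sequence of de Bruijn and Erd\H{o}s \cite{BE} comes within a factor of two.

\begin{example}\label{X:log}\rm
Let $u_k$ be the fractional part of $\log_2(2k-1)$. Then $U_k$ consists of the fractional parts of $\log_2j$ for $k\leq j<2k$. All nearest neighbour distances are of order $1/k$, and with a bounded number of exceptions the one belonging to $j$ is $\log_2(1+1/j)$. So $p_k(1/(xk\ln2))$ tends to $0$ for $x<1$, to $x-1$ for $1<x<2$, and to $1$ for $x>2$. By Proposition~\ref{P:integral},
\[
\rho_1(U_k)\to\int_1^2\phi(x-1)\,\frac{dx}x=\kappa(1)=1-\frac{\pi^2}{12}=0.1775\dots.
\]
\end{example}

In high dimensions we must now keep the term $3m\theta$ of Lemma~\ref{L:estimate}, so we balance it against the number of hubs.

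\begin{theorem}\label{T:det}
For every sufficiently large $m$ there is a bounded nonrandom sequence of distinct points in Euclidean $\R^m$ for which $\lim_k\rho_1(U_k)$ exists and is at most $e^{C\sqrt{m\ln m}}/\sqrt{\tau_m}$.
\end{theorem}
\begin{proof}
Use the nonrandom schedule with $L=2m\lceil\sqrt{\tau_m}\,\rceil$, which is at most $3^m$ for large $m$. Lemmas~\ref{L:complete} and~\ref{L:estimate} give $\limsup_k\rho_1(U_k)\leq Cm^3A^2/\sqrt{\tau_m}$.

To prove convergence, let $t$ be the time of $W_k$ and let $W^t$ be the complete set of all points listed up to and including time $t$. The birth times are distinct, so at most $L+1$ batches receive passes at time $t$. Thus $W^t\setminus W_k$ has $O(\sqrt k)$ points, and by Lemma~\ref{L:few} it suffices to show that $\rho_1(W^t)$ converges as $t\to\infty$.

Let $X_\alpha$ be the union of $S$ and the sets $H(\ell\theta)$ with $\ell\theta\leq\min(\alpha,2)$. Then
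\[
p_{W^t}(e^{y-t})=\frac{\sum N_{X_\alpha}(e^{y-\alpha})}{\sum\#X_\alpha},
\]
where both sums run over the copies born by time $t$ and $\alpha$ is the age of the copy. Exactly $\lfloor e^{\gamma(t-x)/2}\rfloor^2$ copies have age at least $x\geq0$, so the empirical distribution of the ages tends to the exponential distribution of rate $\gamma$. For fixed $y$ both summands are bounded step functions of $\alpha$ with finitely many jumps, so the ratio converges. By \eqref{E:X} it equals $1$ for $y<-2m$. Only copies with $\alpha>y-2$ contribute to the numerator, so by \eqref{E:age} and \eqref{E:size} the ratio is $O(e^{-\gamma y})$ uniformly for large $t$. Since $\phi(p)\leq\sqrt p$, dominated convergence applies in Proposition~\ref{P:integral}.
\end{proof}

A kissing configuration provides one ball with many neighbours. We now show that to do substantially better than the square root, one needs packings in which the average ball has many neighbours.

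\begin{definition}
Given a finite $1$-separated subset of Euclidean $\R^m$, join two of its points if their distance is at most $1+1/m$. Let $\nu_m$ be the supremum of the average degrees of these graphs.
\end{definition}

\begin{theorem}\label{T:barrier}
For $m\geq1$, every bounded nonrandom sequence of distinct points in Euclidean $\R^m$ satisfies
\[
\limsup_{k\to\infty}\rho_1(U_k)\geq\frac1{800\,m\max(\sqrt{\tau_m},\nu_m)}.
\]
\end{theorem}
\begin{proof}
Let $\varepsilon$ be the right side and let $\eta=1/(8m)$. Suppose that $\rho_1(U_k)\leq\varepsilon$ for all $k\geq k_0$, where $k_0\geq2$. We measure sets of radii by $dx/x$. Call $x$ \emph{active at $k$} if $1/4\leq p_k(x)\leq3/4$. Since $\phi>1/5$ on $[1/4,3/4]$, the radii active at any $k\geq k_0$ have measure at most $5\varepsilon<\eta$.

Let $K(x)$ be the first $k\geq k_0$ with $p_k(x)<1/4$. This is a nonincreasing function of $x$. As $x\to0$ it tends to infinity, and it is $O(x^{-m})$ because the sequence is bounded. Since $e^{4\eta m}<2$, there are arbitrarily small $r$ with $K(re^{-4\eta})\leq2K(r)$. Fix one for which $n=K(r)$ is large, and put $n'=K(re^{-4\eta})\leq2n$ and $I=[re^{-4\eta},re^{-\eta}]$. For $i\leq k$ and $n\leq k<n'$, define the \emph{weight} of the pair $(u_i,u_{k+1})$ to be the measure of
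\[
\{x\in I:\ x\text{ is active at }k\text{ and }|u_i-u_{k+1}|\leq x<d_{U_k}(u_i)\}.
\]

We first bound the total weight from below. Let $x\in I$. We have $p_{n-1}(r)\geq1/4$, and $[x,r]$ is too long for all its radii to be active at $n-1$. So $p_{n-1}(x)>3/4$. Let $j\geq n-1$ be the last index before $K(x)$ with $p_j(x)>3/4$. Then $x$ is active for $j<k<K(x)$. Since $K(x)\leq n'\leq2n$, Lemma~\ref{L:one} gives
\[
N_{j+1}(x)-N_{K(x)}(x)\geq\tfrac34(n-1)-\tau_m-\tfrac12n\geq\tfrac15n.
\]
So $x$ is counted by at least $n/5$ pairs, and the total weight is at least $3\eta n/5$.

A single pair has weight at most $5\varepsilon$. By Lemma~\ref{L:one}, the pairs with a given second member have total weight at most $5\varepsilon\tau_m$. Those with a given first member have total weight at most $3\eta$, because a point ceases to be $x$-isolated only once.

Call a point \emph{good} if it is an $re^{-6\eta}$-isolated point of $U_{n'-1}$, and let $f$ be the proportion of $U_{n'-1}$ that is not good. For $re^{-6\eta}\leq x\leq re^{-4\eta}$ we have $1/4\leq p_{n'-1}(x)\leq1-f$. Since $\phi(p)\geq p(1-p)$, Proposition~\ref{P:integral} gives $\varepsilon\geq\eta f/2$. So at most $4n\varepsilon/\eta+1\leq5n\varepsilon/\eta$ points of $U_{n'}$ are not good. As $\varepsilon\leq\eta/(100\sqrt{\tau_m})$, the pairs containing them have total weight at most
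\[
\frac{5n\varepsilon}\eta\,(5\varepsilon\tau_m+3\eta)\leq\frac{\eta n}5.
\]
There are therefore at least $2\eta n/(25\varepsilon)$ pairs of good points with positive weight, and each is at distance at most $re^{-\eta}$. The good points are $re^{-6\eta}$-separated, there are at most $2n$ of them, and $e^{5\eta}\leq1+1/m$. After rescaling we get $\nu_m\geq2\eta/(25\varepsilon)\geq8\nu_m$. This is impossible since $1\leq\nu_m<\infty$.
\end{proof}

\section{Applications to financial returns}\label{S:returns}

Ralph compares models for a sequence of returns $x_1,x_2,\dots$ by computing $\rho_1$ for the sets of windows
\[
T_m^k=\{(x_i,\dots,x_{i+m-1}):1\leq i\leq k\}
\]
and plotting the result against $m$. Consecutive windows share $m-1$ numbers, so one might hope for a much better lower bound for these special processes. The next theorem shows that the exponential rate is the same.

\begin{theorem}\label{T:returns}
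Give $\R^m$ the Euclidean norm.
\begin{enumerate}
\item Suppose the distributions of the returns are tight and the windows are almost surely distinct. Then $\limsup_kE\rho_1(T_m^k)\geq1/(4m(\tau_m+1))$.
\item For each sufficiently large $m$, the examples in Theorems~\ref{T:mean} and~\ref{T:det} can be taken to be the sequences of windows of bounded real sequences, random in the first case and nonrandom in the second.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The windows form a tight point process, so Theorem~\ref{T:lower} applies.

(2) The pass for $z\in X$ in batch $q$ is exactly the list of windows of the word
\[
w_q+e^{-b_q}(z_1,\dots,z_m,z_1,\dots,z_m,\dots),
\]
where the periodic sequence is cut to the length of $w_q$. The terms of these words are bounded and are at least $1$. Write the words one after another in the order of the passes, and insert the number $-1/n$ after the $n$th word.

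The windows of the resulting sequence are $u_1,u_2,\dots$ in order, together with $m$ extra windows for each inserted number. A window containing $-1/n$ differs from every other window, in the coordinate that holds $-1/n$, by at least $1/(n(n+1))$. At most $\#Xe^{\gamma t/2}$ passes are made by time $t$, so by \eqref{E:size} the first $k$ windows involve $O(\sqrt k)$ inserted numbers. Hence for large $k$ the set $T_m^k$ consists of a complete set and $O(\sqrt k)$ further points, and its distances lie in $[k^{-2},k^2]$. In other words, Lemma~\ref{L:complete} holds with $T_m^k$ in place of $U_k$. The proofs of Theorems~\ref{T:mean} and~\ref{T:det} use nothing else about $U_k$.
\end{proof}

Part (1) covers every stationary model with distinct windows, with no assumption on moments or mixing. The sequences in part (2) depend on $m$ and are not stationary.

\section{Conclusions and Future Work}

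For tight processes, the inequality $\rho_1\geq0$ improves to a positive lower bound for the mean slide number. We have found the best bound exactly on the line and for the maximum norm, and up to a subexponential factor in Euclidean space. The examples show how much the interpretation of $1/\rho_1$ as a dimension depends on the way the points are sampled. By Theorem~\ref{T:det}, for large $m$ it can converge to a number greater than $2^{m/10}$ along a bounded sequence in $\R^m$.

We have not found the exact value of $c_m$ for $m\geq2$, and we do not know whether the factor $e^{C\sqrt{m\ln m}}$ in \eqref{E:main} can be replaced by a power of $m$. The smallest mean slide number of a stationary sequence of returns also remains to be found.

For bounded nonrandom sequences on the line, the best constant lies between $1+2\Li(-1/2)$ and $1-\pi^2/12$. In high dimensions, Theorems~\ref{T:det} and~\ref{T:barrier} show that it is $\tau_m^{-1/2+o(1)}$ provided $\nu_m\leq\tau_m^{1/2+o(1)}$. We do not know whether this last inequality holds.

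\end{document}
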